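# Sharp Limits of Low-Rank Likelihood Inference for Spatial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models make likelihood inference for massive spatial data feasible on decentralized networks, at a cost set by the number $m$ of knots. Shi, Abdulah, Sun and Genton (2025a) obtained the rate $m^{-1/2}$ for the covariance parameters when the low-rank model is correct. We determine what remains of this rate when the data come from the Matérn field that the model approximates. Consider $N$ noisy observations on a grid in the unit square, with smoothness $\nu$. Over all placements of $m=o(N)$ knots, the smallest error of the low-rank maximum likelihood estimator of the microergodic parameter and the nugget is, up to powers of $\log N$,

$$N^{-1/(2\nu+2)}+\min\{m^{-\alpha},\,Nm^{-\nu-1}\},\qquad \frac1\alpha=\max\Big\{2,\,1+\frac1\nu\Big\}+\frac1{\nu+1}.$$

Thus $\alpha<1/2$ for every $\nu$, and $\alpha=3/11$ for the exponential covariance. The lower bound holds for every knot set, and a graded design that concentrates the knots in one square attains it. Lattices and random knots are inconsistent when $\log N\ll m\lesssim N^{1/(\nu+1)}$, whereas the graded design is consistent with polylogarithmically many knots.

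## 1 Introduction

Spatial datasets are often too large, or too widely dispersed, for exact Gaussian likelihood computation. The predictive process (Banerjee et al., 2008) replaces the latent field by its conditional mean given its values at $m$ knots. Its likelihood depends on each machine's data through summaries of size $O(m^2)$, which suits distributed computation (Katzfuss and Hammerling, 2017).

Shi et al. (2025a) showed how to maximize this likelihood without a central machine. Under a correctly specified low-rank model and regularity conditions, they obtained consistency whenever $m\to\infty$ with $m=o(N)$, and the rate $m^{-1/2}$ for the covariance parameters. They examined data from the full Matérn field only by simulation, in their Section 5.2. That case is the one of practical interest, since the low-rank model is used as an approximation.

Earlier work on the approximation concerns other criteria. Finley et al. (2009) identified the inflation of the nugget. Stein (2014) showed that low-rank likelihoods can be poor in Kullback–Leibler divergence, and Shi et al. (2025b) used that divergence to compare federated models. Song et al. (2025) and Bianco and Klein (2026) studied prediction with well-dispersed knots. Burt et al. (2020) and Nieman et al. (2023) gave lower bounds on the rank needed by variational posteriors. We know of no bound on the parameter error of the predictive-process likelihood that covers all knot placements, and of no optimal placement.

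This paper makes three contributions.

1. We prove a lower bound on the number of knots needed for a given accuracy, valid for every placement. It shows that the rate $m^{-1/2}$ is unattainable for $m=o(N)$.
2. We show that space-filling knots, including the random knots of Shi et al. (2025a), are inconsistent over a polynomial range of ranks.
3. We construct knots that match the lower bound up to logarithmic factors.

Section 2 gives the model and a formula for the bias of the score. Section 3 describes the design, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 The Model and the Estimator

Let $D=[0,1)^2$ and $N=n^2$. At the sites $\mathbb G=D\cap n^{-1}\mathbb Z^2$ we observe $z(x)=Y(x)+\varepsilon(x)$. Here $Y$ is a centered Gaussian Matérn field with variance $\sigma^2$, range $\beta$ and smoothness $\nu>0$, and $\varepsilon$ is independent Gaussian white noise with variance $t$, the nugget. The covariance of $Y$ is $\phi k_a$, where

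$$\hat k_a(\xi)=(a+|\xi|^2)^{-s},\qquad s=\nu+1,\qquad a=2\nu/\beta^2,\qquad \phi=4\pi\nu a^\nu\sigma^2 .$$

On a bounded domain the microergodic parameter $\phi$ and the nugget can be estimated consistently, and the range cannot (Zhang, 2004; Tang et al., 2021). For $\theta=(\phi,t,a)$ with true value $\theta_0$, we therefore measure the error by

$$e(\theta)=|\phi-\phi_0|+|t-t_0|.$$

For a set $X\subset D$ of $m$ knots, put

$$S_a=k_a(\mathbb G,\mathbb G),\qquad Q_a=k_a(\mathbb G,X)\,k_a(X,X)^{-1}k_a(X,\mathbb G),\qquad R_a=S_a-Q_a .$$

The full and low-rank covariance matrices are $\Sigma_\theta=tI+\phi S_a$ and $\Lambda_\theta=tI+\phi Q_a$. The data have covariance $\Sigma_0=\Sigma_{\theta_0}$, and the low-rank objective is

$$\mathcal L(\theta)=\log\det\Lambda_\theta+z^\top\Lambda_\theta^{-1}z .$$

A *low-rank MLE* is any estimator $\hat\theta$ in the parameter space such that $(\hat\phi,\hat t)$ minimizes $\mathcal L(\cdot,\cdot,\hat a)$. This includes the joint minimizer, which is the target of the decentralized algorithm, and the minimizer with the range held fixed.

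### 2.2 The Bias of the Low-Rank Score

Fix $\theta$ and write $k=k_a$. Let $H$ be the reproducing kernel Hilbert space of $k$. Its norm $\|\cdot\|$ is equivalent to that of the Sobolev space $H^s(\mathbb R^2)$. With $|\cdot|$ the Euclidean norm, define

$$\iota f=\sqrt{\phi/t}\,\big(f(x)\big)_{x\in\mathbb G},\qquad T=\iota^*\iota,\qquad A=1+T,\qquad \|f\|_A^2=\|f\|^2+|\iota f|^2 .$$

Let $V$ consist of the functions $k*\mu$ with $\mu$ a measure on the knots. Its orthogonal complement $Z$ consists of the functions vanishing at the knots.

There are two natural projections onto $V$. The orthogonal projection $P$ interpolates at the knots. The $A$-orthogonal projection $\Pi$ is the ridge fit to the values at all sites. Writing $A_V=PA|_V$, we have

$$\Pi=A_V^{-1}PA,\qquad E:=\Pi-P=A_V^{-1}PT(1-P). \tag{1}$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $PT|_V$, and let $d=\sum_j\lambda_j/(1+\lambda_j)=m-\operatorname{tr}A_V^{-1}$. Since $\Lambda_\theta=t(I+\iota P\iota^*)$, the score for $\phi$ is

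$$U(\theta):=-\phi\,\partial_\phi\mathcal L=\|\Pi f_z\|^2-d,\qquad f_z=t^{-1/2}A^{-1}\iota^*z. \tag{2}$$

If $z$ has covariance $\Sigma_\theta$, then $f_z$ has covariance $1-A^{-1}$, and on $V$

$$\operatorname{Cov}(\Pi f_z)=1+EE^*-A_V^{-1}. \tag{3}$$

The mean of the score at the true parameter is therefore the squared Frobenius norm

$$b:=\|E\|_F^2=\phi^2\operatorname{tr}(\Lambda_\theta^{-2}Q_aR_a).$$

This bias is a sum of squares, so contributions from different parts of the domain cannot cancel.

## 3 The Proposed Knot Design

A *scale* is a number $h=2^{-j}\le1$, and the *$h$-cells* are the half-open dyadic squares of side $h$ in $D$. Let $\ell$ be the scale with $N^{-1/(2s)}\le\ell<2N^{-1/(2s)}$. Below this length, the noise hides the field. Let $\mathcal N(h)$ count the $h$-cells that contain a knot, and set

$$\mathcal N=\mathcal N(\ell),\qquad M=\ell^{-2},\qquad L=\log N,\qquad p=\max\{2,1+1/\nu\},\qquad J=\lfloor2s\rfloor+1 .$$

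Given a target accuracy $\epsilon$, let $h_0$ and $h_*$ be the largest scales not exceeding $\epsilon^{1/(2\nu)}$ and $\ell\epsilon^{1/(2s)}$, respectively. Put $w=\ell\epsilon^{-p/2}$ and $B=\lceil L^{2J+3}\rceil$. Let $D_h$ be the closed square concentric with $D$ with half-width $w+4Bh$.

If $w\le1/8$, we use the *graded design*

$$X_\epsilon=(D\cap h_0\mathbb Z^2)\ \cup\bigcup_{h_*\le h<h_0}(D_h\cap h\mathbb Z^2). \tag{4}$$

If $w>1/8$, we let $X_\epsilon$ be the lattice in $D$ with spacing $\max\{h_*,1/n\}$.

**Remark 1 (Motivation).** The design (4) joins a coarse lattice to a dense core through rings in which the spacing halves. Heuristically, the error has four sources:

- the sampling error, $\mathcal N^{-1/2}$, where $\mathcal N\approx(w/\ell)^2$;
- the inflation of the nugget, $h_0^{2\nu}$;
- the coarse knots, each of which adds order one to $b$, giving $h_0^{-2}/\mathcal N$;
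- the gaps in the core, giving $(h_*/\ell)^{2s}$.

The choices above make each of these $O(\epsilon)$.

**Remark 2 (Related designs).** Banerjee et al. (2008) experimented with knots forming a lattice with local infill, following the sampling designs of Diggle and Lophaven (2006). Design (4) is a multiscale version of that idea.

## 4 Theory

We first give the lower bound, then treat space-filling knots, and finally show that the lower bound is attained. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $N$, on the knots or on $\theta$. Throughout, $N$ is sufficiently large.

**Assumption 1.** The parameter space $\Theta$ is a product of three compact intervals in $(0,\infty)$. It contains $\theta_0$, and $\phi_0,t_0$ are interior to their intervals.

**Assumption 2.** The smoothness is known, $n$ is a power of two, and the knots do not depend on $z$.

Define

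$$m^*(\epsilon)=\min\big\{N,\ (N/\epsilon)^{1/s},\ \epsilon^{-p-1/s}\big\}.$$

**Theorem 1 (Lower Bound for All Knots).** *Under Assumptions 1–2 there is $c>0$ with the following property. Let $X\subset D$ be any set of $m$ knots, and let $0<\epsilon\le L^{-2\nu-5}$. If a low-rank MLE satisfies $\mathbb P\{e(\hat\theta)\le\epsilon\}\ge2/3$, then*

$$\epsilon\ge cN^{-1/(2s)}\qquad\text{and}\qquad m\ge c\,m^*(\epsilon).$$

The knots may cluster arbitrarily, leave holes, or lie off the grid. The range may be chosen by any rule.

For the next result, let $h_m$ be the scale in $[m^{-1/2},2m^{-1/2})$. A sequence of knot sets is *space-filling* if $\mathcal N(h_m)\ge c_0m$ for a fixed $c_0>0$. Lattices are space-filling. So are simple random samples of the sites, with probability tending to one.

**Theorem 2 (Space-Filling Knots).** *Under Assumptions 1–2, suppose that the knots are space-filling, $m/L\to\infty$, $m=o(N)$ and $m=o(N^{(2s+1)/(2s^2)})$. Then, for a constant $c>0$ that may depend on $c_0$, every low-rank MLE satisfies*

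$$\mathbb P\big\{e(\hat\theta)\ge c\min(1,Nm^{-s})\big\}\to1 .$$

In particular, the estimator is inconsistent when $L\ll m\lesssim N^{1/(\nu+1)}$. For a lattice with $m^\nu\gg L$, the nugget estimate is consistent by (S7) below, so the failure lies in $\hat\phi$.

**Theorem 3 (Attainability).** *Under Assumptions 1–2 there is $\kappa=\kappa(\nu)$ such that, for $N^{-1/(2s)}\le\epsilon\le L^{-\kappa}$, the set $X_\epsilon$ has at most $Cm^*(\epsilon)$ knots, and every low-rank MLE based on it satisfies*

$$\mathbb P\{e(\hat\theta)\le\epsilon L^{\kappa}\}\to1 .$$

Taking $\epsilon=L^{-\kappa-1}$ gives consistency with polylogarithmically many knots. Solving for $\epsilon$ in Theorems 1 and 3 gives the optimal rate.

**Corollary 1.** *Let $\alpha=1/(p+1/s)$ and $L^C\le m\le cN$, and put*

$$\epsilon^*=N^{-1/(2s)}+\min\{m^{-\alpha},Nm^{-s}\}.$$

*Every set of at most $m$ knots gives $e(\hat\theta)>c\epsilon^*$ with probability at least $1/3$. Some such set gives $e(\hat\theta)\le L^C\epsilon^*$ with probability tending to one.*

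The first term is the rate of the full likelihood, which Tang et al. (2021) derived under an eigenvalue assumption. The table lists the exponents for common smoothness values. Its last two columns are necessary orders of $m$, and they are sufficient up to logarithmic factors in the rank or the error.

| $\nu$ | $\alpha$ | Consistency, lattice knots | Full-likelihood rate, any knots |
|---|---|---|---|
| $1/2$ | $3/11$ | $N^{2/3}$ | $N^{8/9}$ |
| $1$ | $2/5$ | $N^{1/2}$ | $N^{5/8}$ |
| $3/2$ | $5/12$ | $N^{2/5}$ | $N^{12/25}$ |
| $5/2$ | $7/16$ | $N^{2/7}$ | $N^{16/49}$ |

**Remark 3 (Communication cost).** The algorithm of Shi et al. (2025a) exchanges $m\times m$ matrices. By Theorem 1, the full-likelihood rate requires

$$m\gtrsim\min\big\{N,\ N^{(2\nu+3)/(2(\nu+1)^2)}\big\}.$$

For $\nu<\sqrt2$ this forces $m^2/N\to\infty$. A single message then has more entries than the entire dataset, wherever the knots are placed.

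**Remark 4 (Scope).** These results do not contradict the theorems of Shi et al. (2025a), which assume that the low-rank model is correct. They concern the predictive-process likelihood, and are not lower bounds for other estimators computed from the same summaries.

## 5 Conclusion

For data from a Matérn field, the low-rank likelihood cannot achieve the rate $m^{-1/2}$ with $m=o(N)$ knots. Corollary 1 gives its best rate up to logarithmic factors. At small ranks this rate requires strongly nonuniform knots, in contrast with the dispersed knots recommended for prediction.

The logarithmic factors in the construction are large and have not been optimized, and we have not studied its finite-sample performance. Irregular sites, unknown smoothness and knots chosen from the responses remain open.

---

# Supplementary Material

For operators, $\|\cdot\|$ and $\|\cdot\|_1$ denote the operator and trace norms, and $\sigma_j$ the singular values. Define

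$$\Psi(F)=\sum_j\min\{1,\sigma_j(F)^2\}=\min_{F'}\big\{\operatorname{rank}F'+\|F-F'\|_F^2\big\},\qquad \bar b=\Psi(E).$$

The second formula gives $\Psi(F_1+F_2)\le2\Psi(F_1)+2\Psi(F_2)$.

Write $z=\Sigma_0^{1/2}\zeta$ with $\zeta$ standard normal, and $\tilde S=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$ for any $N\times N$ matrix $S$. Given polynomially many symmetric matrices $W$, with probability tending to one all of them satisfy

$$|\zeta^\top W\zeta-\operatorname{tr}W|\lesssim\sqrt L\,\|W\|_F+L\|W\|. \tag{S1}$$

This is Lemma 1 of Laurent and Massart (2000), applied to positive and negative parts, with a union bound.

Let $\Theta_N$ be an $N^{-10}$-net of $\Theta$ of polynomial size. We have $\|\Lambda_\theta^{-1}\|\lesssim1$ and $\|Q_a\|\lesssim N$, and Lemma S3 gives $\|\partial_aQ_a\|\lesssim NL$. The scores are therefore $N^5$-Lipschitz in $\theta$ on the event $|z|\le N$, whose probability tends to one.

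Fix $g_0\in C_c^\infty((0,1)^2)$ with $0\le g_0\le1$ and $g_0=1$ on $[1/4,3/4]^2$. The *bump* on the square $y+[0,h)^2$ is the function $h^\nu g_0((\cdot-y)/h)$. Lemmas S1–S4 are stated and proved in Section S3.

## S1 Proofs of Theorems 1 and 2

### Part 1: A lower bound on the score

**Proposition S1.** *There is a matrix $0\preceq W_0\preceq I$ with $\|W_0\|_F^2\asymp\mathcal N$ such that, with probability tending to one, every $\theta\in\Theta_N$ satisfies*

$$U(\theta)\ge\Xi+c\,\bar b-C\{e(\theta)\mathcal N+L\},\qquad \Xi=\zeta^\top W_0\zeta-\operatorname{tr}W_0 .$$

*Proof.* Write $e=e(\theta)$. We have $\|Pf_z\|^2=\zeta^\top W_\theta\zeta$, where $W_\theta=\phi\tilde\Sigma_\theta^{-1}\tilde Q_a\tilde\Sigma_\theta^{-1}$. Take $W_0=W_{\theta_0}$. Its nonzero eigenvalues are those of $P(1-A^{-1})P$ at $\theta_0$. Its trace is at most $d$, because $\Sigma_0\succeq\Lambda_{\theta_0}$. Lemma S2 therefore gives $\operatorname{tr}W_0\asymp\|W_0\|_F^2\asymp\mathcal N$.

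The matrices $\tilde\Sigma_\theta^{\pm1}$ and $\tilde Q_a$ are bounded. By Lemma S3,

$$\tilde\Sigma_\theta=I+\Delta_1+\Delta_2,\qquad \|\Delta_1\|\lesssim e,\qquad \|\Delta_2\|_1+\|\tilde Q_a-\tilde Q_{a_0}\|_1\lesssim L. \tag{S2}$$

Hence $\|W_\theta-W_0\|_F^2\lesssim\|W_\theta-W_0\|_1\lesssim e\mathcal N+L$.

For arbitrary knots $\Pi$ may have large norm, so we truncate it. On $V$ let $\Upsilon=\min\{1,2(1+EE^*)^{-1}\}$, and define $W\succeq0$ by

$$\zeta^\top W\zeta=\langle\Upsilon\Pi f_z,\Pi f_z\rangle\le\|\Pi f_z\|^2 .$$

In the singular bases of $E:Z\to V$, the operator $\Pi^*\Upsilon\Pi-P$ has diagonal blocks

$$\min\Big\{1,\frac2{1+\sigma_j^2}\Big\}\begin{pmatrix}1&\sigma_j\\ \sigma_j&\sigma_j^2\end{pmatrix}-\begin{pmatrix}1&0\\0&0\end{pmatrix},$$

of norm $O(\min\{1,\sigma_j\})$. The map $\zeta\mapsto f_z$ is bounded. Thus $\|W\|\lesssim1$ and $\|W-W_0\|_F^2\lesssim\bar b+e\mathcal N+L$.

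By (3),

$$\operatorname{tr}(W\tilde\Sigma_\theta)=\operatorname{tr}\{\Upsilon(1+EE^*)\}-\operatorname{tr}(\Upsilon A_V^{-1})\ge m+\bar b-\operatorname{tr}A_V^{-1}=d+\bar b .$$

By (S2), the left side is at most $(1+Ce)\operatorname{tr}W+CL$. Since $e$ is bounded and $d\lesssim\mathcal N$, we obtain $\operatorname{tr}W\ge d+c\bar b-C(e\mathcal N+L)$.

Finally, (2) gives

$$U\ge\Xi+(\operatorname{tr}W-d)+\{\zeta^\top(W-W_0)\zeta-\operatorname{tr}(W-W_0)\}.$$

By (S1), the last term is at least $-\tfrac c2\bar b-C(e\mathcal N+L)$. ∎

### Part 2: The bias caused by gaps between knots

We test the ridge fit against bumps that vanish at every knot. This adapts the fooling-function argument for quadrature (Bakhvalov, 1959).

**Proposition S2.** *Let $\rho\ge\ell$ be a scale, and suppose that $r$ of the $\lambda_j$ lie in $[c_1N\rho^{2s},C_1N\rho^{2s}]$. There is $c>0$, depending on $c_1,C_1$, such that $\bar b\ge c\,r\eta^{2s}$ for every scale $\eta$ satisfying*

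$$\eta\le c,\qquad \eta\rho\ge2/n,\qquad \eta^2\mathcal N(\eta\rho)\le cr .$$

*Proof.* Put $\lambda=N\rho^{2s}$ and $\delta=\eta\rho$. Let $v_1,\dots,v_r$ be the corresponding orthonormal eigenfunctions. For a $\delta$-cell $q$, let $g_q$ be its bump, and let $\bar v_{jq}$ be the $g_q$-weighted average of $v_j$ over the sites. Then

$$(\iota v_j\cdot\iota g_q)^2\asymp N\delta^{2s}\cdot N\delta^2\,\bar v_{jq}^2. \tag{S3}$$

Choose a scale $\rho'\asymp\sqrt\eta\,\rho$. On each $\rho'$-cell $q'$, approximate $v_j$ by a polynomial as in (S12), with uniform error $e_{q'}$. By Markov's inequality for polynomials, the oscillation of $v_j$ on a $\delta$-cell $q\subset q'$ is $O(\sqrt\eta\sup_{q'}|v_j|+e_{q'})$. Lemma S1(b) gives

$$N\delta^2\sum_q(\operatorname{osc}_qv_j)^2\lesssim\eta|\iota v_j|^2+N\rho'^{\,2s}\lesssim\eta\lambda .$$

Since $|\iota v_j|^2\asymp\lambda$ and $\eta$ is small, $N\delta^2\sum_q\bar v_{jq}^2\gtrsim\lambda$.

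Lemma S1(b) at scale $\rho$ shows that $\sup_Dv^2\lesssim\rho^{2\nu}$ for every unit vector $v$ in the span of the $v_j$. Hence $\sum_j\bar v_{jq}^2\lesssim\rho^{2\nu}$ for each $q$. The occupied cells therefore contribute $O(\lambda\eta^2\mathcal N(\delta))$ to $N\delta^2\sum_{j,q}\bar v_{jq}^2$. By the last hypothesis, the empty cells contribute at least a constant times $r\lambda$.

Apply Lemma S4, with the $v_j$ as the columns of $F$ and the bumps on the empty cells as the columns of $G$. By (S3), $\bar b\gtrsim\lambda^{-2}N\delta^{2s}\,r\lambda=r\eta^{2s}$. ∎

We deduce that every knot set satisfies

$$m\gtrsim\mathcal N N\ell^2\qquad\text{or}\qquad \bar b\gtrsim\mathcal N\min\{(\mathcal N/m)^s,\ L^{-2s-2}\}. \tag{S4}$$

Indeed, by Lemma S2(a), at least $c\mathcal N$ eigenvalues lie in $[c,CN]$. Hence, for some $0\le i\lesssim L$, the hypothesis of Proposition S2 holds with $\rho=2^i\ell$ and $r\gtrsim\mathcal N/(i+1)^2$.

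If $i$ exceeds a large constant, take $\eta$ comparable to a small multiple of $1/(i+1)$. Then $\eta\rho\ge\ell$, so $\mathcal N(\eta\rho)\le\mathcal N$, and $\bar b\gtrsim\mathcal NL^{-2s-2}$.

Otherwise, take $\eta$ comparable to a small multiple of $(\mathcal N/m)^{1/2}$, and use $\mathcal N(\eta\rho)\le m$. Either the proposition applies, or $\eta\rho<2/n$, which gives the first alternative in (S4).

### Part 3: The bias caused by covering the domain

The next proposition shows that knots which leave a small residual either fill a fixed fraction of $D$ at scale $\ell$ or create a large bias.

**Proposition S3.** *There is $c>0$ such that, for every knot set, every $\theta$ and every scale $\rho_0\in[\ell,c]$, at least one of the following holds:*

1. *$\mathcal N\ge cM$.*
2. *$\bar b\ge c\rho_0^{-2}$.*
3. *There is a linear map $G:\mathbb R^r\to Z$ with $r\le\rho_0^{-2}$, $\|G\|\le1$, $\|\iota G\|^2\lesssim N\rho_0^{2s}$ and $\|\iota(1-\Pi)G\|_F^2\ge cN\rho_0^{2\nu}$.*

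*Proof.* Let $\nabla_\rho f(x)=f(x)-f(x-(\rho,0))$. A *test function* at scale $\rho\ge2/n$ is $f=\nabla_\rho^Jg$, where $g$ is the bump on a square of side $\rho$ and the support of $f$ lies in $D$.

The shift preserves $n^{-1}\mathbb Z^2$, so the measure $\sum_{x\in\mathbb G}f(x)\delta_x$ annihilates polynomials of degree less than $J$. Its total variation is $O(N\rho^{2+\nu})$. If the columns of $F$ are test functions on $\rho$-separated squares, Lemma S1(c),(e) gives

$$\|F\|\lesssim1,\qquad \|\iota F\|^2\lesssim N\rho^{2s},\qquad \|TF\|\lesssim N\rho^{2s}. \tag{S5}$$

Let $K$ be a large constant, fixed below, and assume $K\rho_0\le1/8$. Call $x\in[1/4,3/4]^2$ *$h$-good* if every $h$-cell meeting $x+[-Kh,Kh]^2$ contains a knot. Every $x$ in this square is $\ell$-good, or not $\rho_0$-good, or $2h$-good but not $h$-good for some $\ell\le h<\rho_0$. One of these three sets has area at least $1/12$.

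*First set.* Then $\mathcal N\ge M/12$, which is alternative 1.

*Second set.* Then $r\gtrsim\rho_0^{-2}$ cells of side $\rho_0$ are empty. Place in each a test function $f_i\in Z$, at a common scale comparable to $\rho_0$. It satisfies $|\iota f_i|^2\asymp N\rho_0^{2s}$.

If $|\iota(1-\Pi)f_i|\ge|\iota f_i|/2$ for at least half of the indices, alternative 3 holds after rescaling by a constant. Otherwise $\iota\Pi f_i\cdot\iota f_i\ge|\iota f_i|^2/2$ for at least half of them. Lemma S4 with $F=G$, together with (S5), then gives alternative 2.

*Third set.* Since $\sum_{h<\rho_0}h^2\le\rho_0^2/3$, for some $h$ the points that are $2h$-good but not $h$-good have area at least $h^2/(4\rho_0^2)$. Choose $r\gtrsim\rho_0^{-2}$ of them that are $10Kh$-separated. Near each is an empty $h$-cell $q_i$ such that every $2h$-cell within distance $Kh/2$ of $q_i$ is occupied.

Let $g_i$ be the bump on $q_i$. Put $\rho=h/\eta$ for a small constant scale $\eta$, and let $f_i$ be the test function built from the square of side $\rho$ concentric with $q_i$. Since $f_i=\rho^\nu$ on $q_i$,

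$$\iota f_i\cdot\iota g_i\ge c_2\,\eta\sqrt N\rho^s\,|\iota g_i|,$$

with $c_2$ independent of $\eta$ and $K$. We claim that, when $K\eta$ is large,

$$\|f_i-\Pi f_i\|_A\le C_2\{\eta^{2s}+(K\eta)^{-1}\}\sqrt N\rho^s, \tag{S6}$$

with $C_2$ also independent of $\eta$ and $K$.

To prove this we exhibit an element of $V$ close to $f_i$, following the construction of DeVore and Ron (2010). Write $f_i=k*\nabla_\rho^Ju$, where $u$ is $(a-\Delta)^s$ applied to the bump of side $\rho$. With $y$ the center of $q_i$, Plancherel's theorem gives

$$\|u\|_{L^2}\lesssim\rho^{-s},\qquad \big\||\cdot-y|\,u\big\|_{L^2}\lesssim\rho^{1-s}.$$

Split $u=u_1+u_2$, where $u_1$ is the restriction of $u$ to $|x-y|\le Kh/4$. Then $\|u_2\|_{L^2}\lesssim\rho^{-s}/(K\eta)$. The Fourier symbol of $\nabla_\rho^J$ is both $O(|\rho\xi|^s)$ and $O(|\rho\xi|^{2s})$. Lemma S1(b) therefore gives

$$\|k*\nabla_\rho^Ju_2\|_A\lesssim\sqrt N\rho^s/(K\eta).$$

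In each $2K_0h$-cell $q$ meeting the support of $\nabla_\rho^Ju_1$, the knots form a norming set (Section S3.1). By the Hahn–Banach theorem, some measure $\mu_q$ on these knots has the same moments of degree less than $2s$ as $1_q\nabla_\rho^Ju_1\,dx$, and at most twice its total variation. That total variation is $O(h\|\nabla_\rho^Ju_1\|_{L^2(q)})$. Since $h\ge\ell$, Lemma S1(e) gives

$$\Big\|k*\Big(\nabla_\rho^Ju_1-\sum_q\mu_q\Big)\Big\|_A^2\lesssim Nh^{2s}\cdot h^{2s}\rho^{-2s}=\eta^{4s}N\rho^{2s}.$$

As $\Pi f_i$ is the best approximation from $V$ in the $A$-norm, (S6) follows.

Now fix $\eta$ and then $K$ so that the right side of (S6) is at most $\frac12c_2\eta\sqrt N\rho^s$. Then $\iota\Pi f_i\cdot\iota g_i\gtrsim N\rho^{2s}$ for every $i$. Lemma S4 and (S5) give $\bar b\gtrsim r$, which is alternative 2. ∎

### Part 4: Combining results

*Proof of Theorem 1.* We may assume $\epsilon\ge1/N$, since increasing $\epsilon$ to $1/N$ preserves the hypothesis and the conclusion excludes that value. Put $\epsilon'=\epsilon+\ell^{2\nu}+\ell$. Let $\rho_0$ be the smallest scale with $\rho_0^{2\nu}\ge C_*\epsilon'$, where $C_*$ is a large constant. Then $\rho_0\ge\ell$ and $L\rho_0\to0$.

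We first show that alternative 3 makes the nugget score large. Put $\mathcal R=t\Lambda_\theta^{-1}$, so that this score is

$$U'(\theta):=-t^2\partial_t\mathcal L=|\mathcal Rz|^2-t\operatorname{tr}\mathcal R .$$

We have $0\preceq\mathcal R\preceq I$ and $\operatorname{tr}\mathcal R^2\ge N-2d$. By (1), $\mathcal R\iota g=\iota(1-\Pi)g$ for $g\in Z$.

Suppose that alternative 3 holds at $\theta$. Then $\Sigma_0\succeq\Sigma':=t_0I+c\,\iota GG^*\iota^*$. The eigenvalues of $\mathcal R\Sigma_0\mathcal R$ dominate those of $\mathcal R\Sigma'\mathcal R$, so $|\mathcal Rz|^2$ stochastically dominates $\zeta^\top\mathcal R\Sigma'\mathcal R\zeta$. Moreover,

$$\operatorname{tr}(\mathcal R\Sigma'\mathcal R)\ge t_0(N-2d)+cN\rho_0^{2\nu},\qquad \|\mathcal R\Sigma'\mathcal R\|_F\lesssim\sqrt N+N\rho_0^{2\nu+1}.$$

Also $d\lesssim M\le N\ell^{2\nu}$ and $L\sqrt N\le N\ell$. By the tail bound behind (S1), with probability tending to one,

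$$U'(\theta)\ge cN\rho_0^{2\nu}-CN\epsilon'>1$$

at every $\theta\in\Theta_N$ where $e(\theta)\le2\epsilon$ and alternative 3 holds.

Next, the event $\Xi\ge c\sqrt{\mathcal N}-L$ has probability at least $0.4$. This follows from Chebyshev's inequality if $\mathcal N\le L$, and from the Berry–Esseen theorem otherwise.

Since $0.4+2/3>1$, some outcome belongs to this event, to $\{e(\hat\theta)\le\epsilon\}$, and to all the high-probability events above. For that outcome $(\hat\phi,\hat t)$ is interior, so both scores vanish at $\hat\theta$. At a nearest net point $\theta$ we have $|U|,|U'|\le1$ and $e(\theta)\le2\epsilon$. Alternative 3 therefore fails at $\theta$, and Proposition S1 gives

$$\bar b+\sqrt{\mathcal N}\lesssim\epsilon\mathcal N+L .$$

Because $\rho_0^{-2}\gg L^2$, Proposition S3 now yields

$$\mathcal N\gtrsim\min\{M,\ \epsilon^{-1}\epsilon'^{-1/\nu}\}\gg L^2 .$$

The term $L$ can thus be absorbed into $\sqrt{\mathcal N}$, giving $\mathcal N\gtrsim\epsilon^{-2}$ and $\bar b\lesssim\epsilon\mathcal N$. As $\mathcal N\le M$, we obtain $\epsilon\gtrsim\ell$, the first assertion. It follows that $\epsilon'^{-1/\nu}\asymp\min\{\epsilon^{-1/\nu},M\}$, and so

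$$\mathcal N\gtrsim\min\{M,\epsilon^{-p}\}.$$

Since $\epsilon=o(L^{-2s-2})$, combining (S4) with $\bar b\lesssim\epsilon\mathcal N$ gives

$$m\gtrsim\mathcal N\min\{N\ell^2,\epsilon^{-1/s}\}.$$

If $\epsilon^{-p}\ge M$, this reads $m\gtrsim\min\{N,(N/\epsilon)^{1/s}\}$. Otherwise $p\ge s/\nu$ implies $\epsilon^{-1/s}\le M^{\nu/s^2}\lesssim N\ell^2$, and so $m\gtrsim\epsilon^{-p-1/s}$. ∎

*Proof of Theorem 2.* Let $\rho=\max\{h_m,\ell\}$ and $\delta_N=\min\{1,Nm^{-s}\}$. We have $\mathcal N\lesssim\rho^{-2}$, and the space-filling condition gives $\mathcal N(\rho)\gtrsim\rho^{-2}$. Apply the first half of Lemma S2(a) at scale $\rho$, and the second half at a large constant multiple of $\rho$. Together they give $r\gtrsim\rho^{-2}$ eigenvalues comparable to $N\rho^{2s}$.

Since $m=o(N)$, Proposition S2 applies with $\eta$ comparable to a small multiple of $(m\rho^2)^{-1/2}$. It gives $\bar b\gtrsim\rho^{-2}\delta_N$ for every $\theta$.

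The growth conditions imply $|\Xi|+L=O_{\mathbb P}(\rho^{-1}+L)=o_{\mathbb P}(\rho^{-2}\delta_N)$. By Proposition S1 and the Lipschitz bound, with probability tending to one, $U>0$ on $\{e(\theta)\le c\delta_N\}$. For small $c$ this set is interior in $(\phi,t)$, so it contains no low-rank MLE. ∎

## S2 Proof of Theorem 3

### Part 1: An error bound for arbitrary knots

**Proposition S4.** *With probability tending to one, every low-rank MLE satisfies*

$$e(\hat\theta)\lesssim L\sup_{\theta\in\Theta}\big\{\mathcal N^{-1/2}+b/\mathcal N+\operatorname{tr}(R_a)/N\big\}.$$

*Proof.* Put $\Lambda^0=t_0I+\phi_0Q_a$, $\mathsf M_\phi=\Lambda_\theta^{-2}Q_a$ and $\mathsf M_t=\Lambda_\theta^{-2}$. For $i\in\{\phi,t\}$,

$$\partial_i\mathcal L=(\phi-\phi_0)\operatorname{tr}(\mathsf M_iQ_a)+(t-t_0)\operatorname{tr}\mathsf M_i-u_i,\qquad u_i=\operatorname{tr}\{\mathsf M_i(zz^\top-\Lambda^0)\}.$$

Let $b_i=\operatorname{tr}(\mathsf M_iR_a)$, so that $b_\phi\asymp b$ and $b_t\lesssim\operatorname{tr}R_a$. Since $\Sigma_0\preceq C(\Lambda_\theta+R_a)$, the matrix $\Sigma_0^{1/2}\mathsf M_i\Sigma_0^{1/2}$ has operator norm $O(1+b_i)$ and Frobenius norm $O(\{\operatorname{tr}\mathsf M_i\Lambda_\theta\}^{1/2}+b_i)$.

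Also $\Sigma_0-\Lambda^0=\phi_0R_a+\phi_0(S_{a_0}-S_a)$, so Lemma S3 gives $|\mathbb Eu_i|\lesssim L(1+b_i)$. The $u_i$ obey the same Lipschitz bound as the scores. By (S1), uniformly in $\theta$,

$$|u_\phi|\lesssim L(\sqrt{\mathcal N}+b),\qquad |u_t|\lesssim L(\sqrt N+\operatorname{tr}R_a).$$

Lemma S2 gives

$$\operatorname{tr}(\mathsf M_\phi Q_a)\gtrsim\mathcal N,\qquad \operatorname{tr}\mathsf M_\phi=\operatorname{tr}(\mathsf M_tQ_a)\lesssim\mathcal N,\qquad \operatorname{tr}\mathsf M_t\gtrsim N .$$

Minimality over a rectangle implies $(\hat\phi-\phi_0)\partial_\phi\mathcal L\le0$ and $(\hat t-t_0)\partial_t\mathcal L\le0$ at $\hat\theta$. Hence

$$|\hat\phi-\phi_0|\lesssim|\hat t-t_0|+\frac{|u_\phi|}{\mathcal N},\qquad |\hat t-t_0|\lesssim\frac{\mathcal N}N|\hat\phi-\phi_0|+\frac{|u_t|}N. \tag{S7}$$

Since $\mathcal N/N\le M/N\to0$, the result follows. ∎

In Parts 2 and 3 we assume $w\le1/8$. Then $\epsilon^{-p}\le M$, which implies $1/n\ll h_*\ll\ell\ll h_0$. By taking $\kappa$ large, we may assume that $h_0$ is smaller than any prescribed power of $1/L$. In particular, every $D_h$ with $h\le h_0$ lies in $[1/4,3/4]^2$.

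### Part 2: Stability of the ridge fit

The next result is a kernel counterpart of the Sobolev stability of least-squares projections on graded meshes (Crouzeix and Thomée, 1987). The operator $(a-\Delta)^s$ is nonlocal for noninteger $s$, and we handle this by adding one level of knots at a time.

**Proposition S5.** *For the design (4), $\|\Pi\|\lesssim L$.*

*Proof.* For the coarse lattice alone, Lemma S1(a),(d) gives

$$\|Ef\|^2\lesssim\frac{\|\Pi(1-P)f\|_A^2}{1+Nh_0^{2s}}\le\frac{\|(1-P)f\|_A^2}{1+Nh_0^{2s}}\lesssim\|f\|^2 .$$

Let $V^-$ be the space generated by the levels of spacing at least $h$, and let $V^+$ include the level $h/2$ as well. Denote their ridge projections by $\Pi^\pm$. There are $O(L)$ levels, so it suffices to prove

$$\|\Pi^+\|\le(1+C/L)\|\Pi^-\|+C. \tag{S8}$$

Put $\lambda=1+Nh^{2s}$. The new knots lie in three cosets $y+h\mathbb Z^2$, with $y\in\{0,h/2\}^2\setminus\{0\}$. Fix one such $y$.

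*Step 1: Fourier description.* Let $A_\infty$ be defined like $A$, with all of $n^{-1}\mathbb Z^2$ as sites. On the torus $\mathbb T=\mathbb R^2/2\pi n\mathbb Z^2$, set

$$\mathsf k(\xi)=\sum_{j\in\mathbb Z^2}\hat k(\xi+2\pi nj),\qquad \gamma=1+(\phi/t)N\mathsf k .$$

For a finite measure $\mu$ on $n^{-1}\mathbb Z^2$, we have $\|k*\mu\|^2=(2\pi)^{-2}\int_{\mathbb T}\mathsf k|\hat\mu|^2$. By Poisson summation, $A_\infty$ acts on $k*\mu$ by multiplying $\hat\mu$ by $\gamma$. With $|\xi|$ the distance to $0$ in $\mathbb T$, we have $\mathsf k\asymp(1+|\xi|)^{-2s}$ and $|\nabla\mathsf k|\lesssim\mathsf k/|\xi|$.

Write the points of $\mathbb T$ as $\xi_j=\xi+2\pi j/h$, with $\xi\in[-\pi/h,\pi/h)^2$ and $j\in\mathbb Z^2/nh\mathbb Z^2$. Put $x=h|\xi|$. Then

$$\mathsf k(\xi)\asymp\Big(\frac h{h+x}\Big)^{2s},\quad \gamma(\xi)\lesssim\lambda x^{-2s},\quad \sum_{j\ne0}\mathsf k(\xi_j)\lesssim h^{2s},\quad \max_{j\ne0}\gamma(\xi_j)\lesssim\lambda. \tag{S9}$$

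*Step 2: A local correction on the old lattice.* We construct a measure $\omega$, equal to $\delta_y$ plus a measure on $h\mathbb Z^2\cap[-Bh,Bh]^2$. It will annihilate polynomials of degree less than $2J$, have total variation at most $L^C$, and satisfy

$$\sum_j(\gamma^2\mathsf k|\hat\omega|^2)(\xi_j)\lesssim\lambda^2h^{2s},\qquad \Big|\sum_j(\gamma\mathsf k\hat\omega)(\xi_j)\Big|^2\lesssim L^{-2}\lambda^2h^{2s}\,\mathsf k(\xi). \tag{S10}$$

Let $\pi_0$ be a fixed Lagrange interpolation rule on $h\mathbb Z^2$ for the value at $y$, exact for degree less than $2J$. Put $\omega_0=\delta_y-\pi_0$. Define the $2\pi/h$-periodic functions

$$\psi(\xi)=\frac{\sum_j(\gamma\mathsf k)(\xi_j)e^{-iy\cdot\xi_j}}{\sum_j(\gamma\mathsf k)(\xi_j)},\qquad \vartheta(\xi)=\big(2-\cos h\xi^{(1)}-\cos h\xi^{(2)}\big)^J\asymp x^{2J}.$$

Here $|\psi|\le1$ and $|\nabla\psi|\lesssim1/|\xi|$. Let $\chi(x)$ equal $0$ for $x\le1/L$, equal $1$ for $x\ge2/L$, and be linear in between.

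As a function of $h\xi$, the quotient $\chi(\psi-\hat\pi_0)/\vartheta$ has supremum and Lipschitz constant $O(L^{2J+1})$. By Jackson's theorem, it is within $1/L$ of a trigonometric polynomial $\psi'$ of degree $O(L^{2J+2})$. By conjugate symmetry, the coefficients of $\psi'$ can be taken real. Set $\hat\omega=\hat\omega_0-\vartheta\psi'$. This has the required support, moments and total variation, and

$$\hat\omega(\xi_j)=\chi\,\big(e^{-iy\cdot\xi_j}-\psi(\xi)\big)+(1-\chi)\,\hat\omega_0(\xi_j)+O(x^{2J}/L).$$

We check (S10) for the three terms separately. The first term contributes zero to the second sum in (S10), by the definition of $\psi$. It is bounded, and at $j=0$ it is $O(\lambda h^{2s}/(\gamma\mathsf k)(\xi))$. By (S9), it satisfies the first inequality.

The other two terms are $O(\tau)$ for all $j$ and $O(\tau x^{2J})$ for $j=0$, with $\tau=1$ and $\tau=1/L$, respectively. By (S9) and $J>2s$, the two left sides in (S10) are then $O(\tau^2\lambda^2h^{2s})$ and $O(\tau^2\lambda^2h^{4s})$. For the third term, use $h^{2s}\lesssim\mathsf k(\xi)$. The second term vanishes unless $x\le2/L$, and there $h^{2s}\lesssim L^{-2}\mathsf k(\xi)$ because $h\le1/L$. This proves (S10).

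*Step 3: The recursion.* Let $\mu'$ be a measure on $h\mathbb Z^2$ with $y+\operatorname{supp}\mu'\subset D_{h/2}$, and let $u=k*\omega*\mu'$. Parseval's identity, the Cauchy–Schwarz inequality and (S10) give

$$\|A_\infty u\|\lesssim\lambda h^\nu|\mu'|,\qquad |\langle A_\infty u,v\rangle|\lesssim L^{-1}\lambda h^\nu|\mu'|\,\|v\|\quad(v\in V^-). \tag{S11}$$

At a point $x'\notin D$, Taylor's formula and the vanishing moments of $\omega$ give $|u(x')|\lesssim L^Ch^{2J-1}|\mu'|e^{-c|x'|}$. Summing over the sites outside $D$ yields

$$\|(A_\infty-A)u\|\lesssim L^CNh^{2J-1}|\mu'|\lesssim L^{-1}\lambda h^\nu|\mu'|,$$

because $2J-3s>s$ and $h_0$ is small. Thus (S11) also holds for $A$.

For $f\in H$, write $g=\Pi^+f-\Pi^-f=k*\mu$. For each of the three cosets, let $\mu'$ be the restriction of $\mu$ to that coset, shifted by $-y$. Let $u$ be the sum of the three resulting functions. All corrections are supported on old knots, so $g-u\in V^-$.

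The knots of $V^+$ are $h/2$-separated. Lemma S1(d) and (S11) therefore give

$$\lambda\|g\|^2\lesssim\|g\|_A^2=\langle f-\Pi^-f,Au\rangle\lesssim\lambda h^\nu|\mu|\big(\|f\|+L^{-1}\|\Pi^-f\|\big).$$

Since $h^\nu|\mu|\lesssim\|g\|$ by Lemma S1(d), this proves (S8). ∎

### Part 3: The bias of the graded design

Classify the sites by their sup-norm distance from the center of $D$. *Core* sites are within $w$, *outer* sites are beyond $w+5B\ell$, and the rest form the *layer*. Let $\iota_1,\iota_2,\iota_3$ be the parts of $\iota$ for the core, the layer and the outer sites. By (1), $E=E_1+E_2+E_3$, where

$$E_i=A_V^{-1}P\iota_i^*\iota_i(1-P).$$

Note that $\|A_V^{-1}P\iota_i^*\|\le1$ and $\|A_V^{-1}P\iota_i^*\|_F^2\le d\lesssim\mathcal N$.

For the core, Lemma S1(a) gives $\|\iota_1(1-P)\|^2\lesssim Nh_*^{2s}\lesssim\epsilon$. Hence $\|E_1\|_F^2\lesssim\epsilon\mathcal N$.

The layer has $O(NB\ell(w+B\ell))$ sites and lies well inside $D_{2\ell}$. Lemma S1(a) gives $\|(1-P)k(\cdot-x)\|^2\lesssim\ell^{2\nu}$ at each of them. Hence $\|E_2\|_F^2\lesssim Bw/\ell+B^2$.

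For the outer sites we use a far-field expansion, as in Greengard and Rokhlin (1987). The number of knots outside $D_\ell$ is $O(h_0^{-2}+Bw/\ell+B^2L)$. Cover the outer sites by $O(w/\ell+B+L)$ squares, each with side a small multiple of its distance from $D_\ell$.

By (S13), for $y\in D_\ell$ the function $k(\cdot-y)$ is holomorphic and bounded by $k(0)$ on the complex set $\operatorname{Re}\sum_i(x_i-y_i)^2>0$. Its Taylor polynomial of degree $O(L)$ therefore approximates it on each square to within any prescribed power of $1/N$.

By Lemma S1(d), the coefficients of a unit vector of $V$ are bounded by a power of $N$. Also $\|\iota\|_F\lesssim\sqrt N$. It follows that $E_3$ is within Frobenius distance $1$ of an operator of rank

$$O\big(h_0^{-2}+Bw/\ell+B^2L+L^2(w/\ell+B+L)\big).$$

Now $\mathcal N\gtrsim(w/\ell)^2=\epsilon^{-p}$ and $h_0^{-2}\asymp\epsilon^{-1/\nu}$. The three estimates give

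$$\bar b/\mathcal N\lesssim\epsilon+\epsilon^{p-1/\nu}+L^C\epsilon^{p/2}\lesssim L^C\epsilon .$$

By Proposition S5, $b\le\max\{1,\|E\|^2\}\,\bar b\lesssim L^{C+2}\epsilon\mathcal N$.

### Part 4: Combining results

Suppose that $w\le1/8$. Lemma S1(a) gives $\operatorname{tr}R_a\lesssim Nh_0^{2\nu}\le N\epsilon$, and $\mathcal N^{-1/2}\lesssim\epsilon$. Proposition S4 and Part 3 give the error bound. The number of knots satisfies

$$m\lesssim h_0^{-2}+(w/h_*)^2+B^2L\lesssim\epsilon^{-p-1/s}.$$

Since $\epsilon^{-p}\le M$ and all knots are sites, $m\lesssim m^*(\epsilon)$.

Suppose that $w>1/8$. Then $\mathcal N=M\lesssim\epsilon^{-p}$, so $m\lesssim\min\{N,M\epsilon^{-1/s}\}\lesssim m^*(\epsilon)$. If $h_*\le1/n$, every site is a knot and $R_a=0$. Otherwise the estimate for $E_1$ applies to all sites, so $b\lesssim\epsilon\mathcal N$, and

$$\operatorname{tr}(R_a)/N\lesssim h_*^{2\nu}\le Nh_*^{2s}\lesssim\epsilon .$$

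As $\mathcal N^{-1/2}=\ell\le2\epsilon$, Proposition S4 completes the proof. ∎

## S3 Technical Lemmas

### S3.1 Approximation Lemmas

We use the Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980). With Sobolev embedding and scaling, it gives the following statement. Let $r>1$ and $f\in H^r(\mathbb R^2)$, and consider squares $q$ of side $h\le1$ with bounded overlap. There are polynomials $\pi_q$ of degree less than $r$ such that

$$\sum_q\sup_q|f-\pi_q|^2\lesssim h^{2r-2}\|f\|_{H^r}^2. \tag{S12}$$

A subset of a square is *norming* if every polynomial of degree less than $2s$ has supremum norm on the square at most twice its supremum norm on the subset. By Markov's inequality, there is a power of two $K_0$ such that any set meeting all $K_0^2$ congruent subsquares is norming.

The following estimates are versions of standard sampling and inverse inequalities (Narcowich et al., 2006).

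**Lemma S1.** *Let $f\in H$ and $h\le1$.*

*(a) Let $h\ge1/n$ be a scale. If $f$ vanishes on a norming subset of each of a family of $h$-cells with union $\mathcal U$, then*

$$\sup_{\mathcal U}f^2\lesssim h^{2\nu}\|f\|^2,\qquad \sum_{x\in\mathbb G\cap\mathcal U}f(x)^2\lesssim Nh^{2s}\|f\|^2 .$$

*(b) We have $|\iota f|^2\lesssim N\|f\|_{L^2}^2+\|f\|^2$. For a scale $h\ge K_0/n$, summing over all $h$-cells,*

$$\sum_q\sup_qf^2\lesssim(Nh^2)^{-1}|\iota f|^2+h^{2\nu}\|f\|^2 .$$

*(c) For a fixed $g\in C_c^\infty$ and $h$-separated points $x_i$, $\big\|\sum_i\mu_ih^\nu g((\cdot-x_i)/h)\big\|\lesssim|\mu|$.*

*(d) If the knots are $h$-separated, every $v=k*\mu\in V$ satisfies $h^\nu|\mu|\lesssim\|v\|$ and $\|v\|_A^2\gtrsim(1+Nh^{2s})\|v\|^2$. If also $h\ge C/n$, then*

$$\|Pf\|\le C(Nh^{2s})^{-1/2}|\iota f|+\tfrac12\|f\| .$$

*(e) Let $\omega=\sum_q\omega_q$, where the $\omega_q$ are measures on squares of side $h$ with bounded overlap, each annihilating polynomials of degree less than $2s$. With $\Omega=h^{2\nu}\sum_q\|\omega_q\|_{TV}^2$,*

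$$\|k*\omega\|^2\lesssim\Omega,\qquad \|k*\omega\|_A^2\lesssim(1+Nh^{2s})\,\Omega .$$

*Proof.* For (a), the norming property gives $\sup_q|f|\le3\sup_q|f-\pi_q|$. Apply (S12) with $r=s$, noting that each cell contains $Nh^2$ sites.

For the first claim in (b), apply (S12) with $h=1/n$ and use $\sup_q|\pi_q|\lesssim h^{-1}\|\pi_q\|_{L^2(q)}$. For the second, the sites in $q$ split into $Nh^2/K_0^2$ norming sets. Hence $\sup_q\pi_q^2\lesssim(Nh^2)^{-1}\sum_{x\in\mathbb G\cap q}\pi_q(x)^2$, and (S12) applies again.

For (c), the sum has norm $O(h^{s-j}|\mu|)$ in $H^j$ for every integer $j\ge0$, because the supports have bounded overlap. Interpolate between integers.

For (d), choose $g$ with $g(0)=1$ and small support. Integrating the function in (c) against $\mu$ gives $h^\nu|\mu|^2\lesssim|\mu|\,\|v\|$. Since $Pf$ is the interpolant of least norm, (c) also gives $\|Pf\|^2\lesssim h^{-2\nu}\sum_{x\in X}f(x)^2$. Applying (b) at a small constant multiple of $h$ proves the displayed inequality. Taking $f=v$ gives the bound on $\|v\|_A$, which is trivial when $h<C/n$.

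For (e), duality and (S12) give $\|\omega\|_{H^{-r}}^2\lesssim h^{2r-2}\sum_q\|\omega_q\|_{TV}^2$ for $r=s$ and $r=2s$. These two norms are equivalent to $\|k*\omega\|$ and $\|k*\omega\|_{L^2}$, respectively. Conclude with (b). ∎

### S3.2 Model-Dependent Lemmas

**Lemma S2.** *The following hold for every knot set.*

*(a) For each scale $h\ge\ell$, at least $\mathcal N(h)/4$ of the $\lambda_j$ exceed $cNh^{2s}$, and at most $Ch^{-2}$ exceed $CNh^{2s}$.*

*(b) At least $\mathcal N/4$ eigenvalues of $P(1-A^{-1})P$ exceed $c$.*

*(c) $d\lesssim\mathcal N$.*

*Proof.* (a) Divide the $h$-cells into four classes by the parities of their coordinates. Take the class with the most occupied cells, and choose one knot from each of them. These knots are $h$-separated. On their span $V'$, Lemma S1(d) gives $|\iota v|^2\gtrsim Nh^{2s}\|v\|^2$. For the upper count, apply Lemma S1(a) to the functions vanishing on $D\cap(h/K_0)\mathbb Z^2$. Both claims follow from the min–max principle.

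(b) Take $h=\ell$, and let $P'$ be the orthogonal projection onto $V'$. For $v\in V'$ and $g=A^{-1}v$,

$$\langle v,(1-A^{-1})v\rangle=\|v-g\|^2+|\iota g|^2 .$$

By Lemma S1(d),

$$\|v\|\le\|v-g\|+\|P'g\|\le\tfrac32\|v-g\|+C|\iota g|+\tfrac12\|v\| .$$

The quadratic form is therefore at least $c\|v\|^2$ on $V'$.

(c) We use the Gaussian mixture representation

$$k(x)=\frac1{\Gamma(s)}\int_0^\infty u^{s-1}e^{-au}\,\varphi_u(x)\,du,\qquad \varphi_u(x)=\frac{e^{-|x|^2/(4u)}}{4\pi u}. \tag{S13}$$

Let $k^\sharp$ and $k^\flat$ be the parts of the integral with $u\le\ell^2$ and $u>\ell^2$. For $v=k*\mu\in V$, define $\iota^\sharp v=\iota(k^\sharp*\mu)$ and $\iota^\flat v=\iota(k^\flat*\mu)$. Then

$$d\le\Psi(\iota|_V)\le2\|\iota^\sharp\|_F^2+2\Psi(\iota^\flat).$$

Let $x$ be at distance $r$ from the knots. Cutting $\varphi_u(\cdot-x)$ off smoothly inside the disc of radius $r$ about $x$ does not change its values at the knots. By scaling,

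$$\|P\varphi_u(\cdot-x)\|\lesssim u^{-1-\nu/2}(1+r/\sqrt u)^{-2}\qquad(u\le1).$$

Integrating gives $\|Pk^\sharp(\cdot-x)\|\lesssim\ell^\nu(1+r/\ell)^{-2}$. Hence

$$\|\iota^\sharp\|_F^2\asymp\sum_{x\in\mathbb G}\|Pk^\sharp(\cdot-x)\|^2\lesssim N\ell^{2s}\mathcal N\lesssim\mathcal N .$$

Next, $\hat k^\flat\le2^se^{-\ell^2|\xi|^2/2}\hat k$, so Lemma S1(b) gives $|\iota^\flat v|^2\lesssim N\|v\|_{L^2}^2$.

Take a compactly supported orthonormal scaling function with more than $2s$ continuous derivatives. The projection $g_h$ of $g$ onto its translates at scale $h$ satisfies $\|g-g_h\|_{H^s}\lesssim h^s\|g\|_{H^{2s}}$ (Meyer, 1992, Chapter 2). Requiring $\mu$ to annihilate all these translates imposes $O(\mathcal N(h))$ linear conditions. Under them, with $g=k*v$,

$$\|v\|_{L^2}^2=\int(g-g_h)\,d\mu\lesssim h^s\|v\|\,\|v\|_{L^2}.$$

For $h=2^{-i}\ell$ we have $\mathcal N(h)\le4^i\mathcal N$. Thus $\sigma_j(\iota^\flat)^2\lesssim4^{-is}$ whenever $j>C4^i\mathcal N$. Since $s>1$, summing gives $\Psi(\iota^\flat)\lesssim\mathcal N$. ∎

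**Lemma S3.** *For every knot set, $\|\partial_a\tilde S_a\|_1+\|\partial_a\tilde Q_a\|_1\lesssim L$.*

*Proof.* Let $\chi\in C_c^\infty$ equal $1$ on $D$. Let $r_\xi\in\mathbb C^N$ list the values of $(1-P)(\chi e^{i\xi\cdot x})$ at the sites. The matrix $R_a$ is the covariance of the kriging errors, so

$$R_a=(2\pi)^{-2}\int r_\xi r_\xi^*\,\hat k(\xi)\,d\xi .$$

The kriging weights are optimal, so their derivative does not contribute to $\partial_aR_a$. Hence

$$-\partial_aR_a=\frac s{(2\pi)^2}\int r_\xi r_\xi^*\,\frac{\hat k(\xi)}{a+|\xi|^2}\,d\xi\succeq0 .$$

The least-norm property of interpolation gives

$$r_\xi^*\Sigma_0^{-1}r_\xi\lesssim r_\xi^*S_a^{-1}r_\xi\le\|\chi e^{i\xi\cdot x}\|^2\lesssim1/\hat k(\xi).$$

The frequencies $|\xi|\le n$ thus contribute $O(L)$ to $\operatorname{tr}(-\partial_a\tilde R_a)$. The remaining frequencies contribute $O(N^{-1}\operatorname{tr}\tilde R_a)=O(1)$. The same argument with $P=0$ treats $S_a$, and $Q_a=S_a-R_a$. ∎

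**Lemma S4.** *Let $\lambda>0$, and let $F:\mathbb R^{r_1}\to H$ and $G:\mathbb R^{r_2}\to Z$ be linear maps with*

$$\|F\mu\|_A^2\lesssim\lambda|\mu|^2,\qquad \|PAF\|\lesssim\lambda,\qquad \|G\|\lesssim1,\qquad \|\iota G\|^2\lesssim\lambda .$$

*Then $\bar b\gtrsim\lambda^{-2}\|(\iota\Pi F)^*\iota G\|_F^2$.*

*Proof.* For $f\in H$ and $g\in Z$,

$$\iota\Pi f\cdot\iota g=\langle\Pi f,Ag\rangle=\langle Af,\Pi g\rangle=\langle PAf,Eg\rangle .$$

The matrix $\mathsf Y=\lambda^{-1}(\iota\Pi F)^*\iota G$ therefore equals $(\lambda^{-1}PAF)^*EG$, and so $\sigma_j(\mathsf Y)\lesssim\sigma_j(E)$. Also $\|\mathsf Y\|\lesssim1$, because $|\iota\Pi f|\le\|f\|_A$. Hence

$$\|\mathsf Y\|_F^2\lesssim\sum_j\min\{1,\sigma_j(E)^2\}=\bar b .\qquad ∎$$
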